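\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Jr}{J^{\mathrm{rel}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Worst-Case Gaps to the Relaxed AoI Bound in Continuous-Time Edge Computing: $1/r$ with Memoryless Preemption and $r^{-2/3}$ without Preemption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Offloading policies that minimize the \textit{Age-of-Information} (AoI) in \textit{Mobile Edge Computing} (MEC) are judged against a relaxation in which server capacities hold only on average. For heterogeneous servers, the partial and nested index policies are known to approach this bound only under a global attractor assumption. We determine the best worst-case rate of approach in continuous time, for $K$ server types with user-dependent speeds. In the preemptive structure, with exponential computing times and free replacement of tasks, we give an affine index policy whose total weighted AoI exceeds the bound by at most $4K+2$ times the largest relaxed cost of a single user. This holds in every finite system, and it gives a gap per user of $O(1/r)$ when a fixed system is replicated $r$ times. In the non-preemptive structure, with shifted exponential computing times, we give a policy whose gap per user is $O(r^{-2/3})$. In each structure we exhibit a system on which no policy has a gap of smaller order. No indexability, attractor or non-degeneracy assumption is used.
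\end{abstract}

\begin{IEEEkeywords}
mobile edge computing (MEC), age of information (AoI), restless bandits, optimality gap, preemptive, non-preemptive
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
Many status updates must be processed before they are useful. In an MEC system this work is done by edge servers of different speeds, which many users share. A scheduler decides when each user generates a task and where the task runs. Its aim is a low AoI, the time since the newest processed update was generated.

The standard approach treats this as a \textit{Restless Multi-Arm Bandit} (RMAB) problem. Capacities are relaxed to hold on average, and the solution of the relaxed problem guides a feasible policy. Zou \textit{et al.} \cite{zou} did this for heterogeneous channels. Chen \textit{et al.} \cite{chen} and Yang \textit{et al.} \cite{yang} did it for heterogeneous edge servers with minimum computing times. Their guarantees concern the limit in which users and servers are replicated, and they assume that the fluid dynamics have a global attractor. This leaves open how much is lost in a system of finite size.

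\begin{question}
How close to the relaxed bound can a feasible policy come, with heterogeneous users and servers and no assumption on the fluid dynamics?
\end{question}

Yang \textit{et al.} \cite{yang} compare preemptive and non-preemptive scheduling and state the same limit for both. The two structures, however, absorb randomness differently. When a fast server becomes free, a preemptive scheduler can move a suitable user to it at once. A non-preemptive scheduler may find that all suitable users are still running elsewhere.

\begin{question}
Does preemption change the rate at which the relaxed bound can be approached?
\end{question}

\subsection{Solution Approach}
We answer both questions for a continuous-time version of the model of \cite{yang}. Let $K$ be the number of server types and $r$ the replication factor.

\begin{itemize}
\item \textit{Preemptive Structure:} For exponential computing times and freely replaceable tasks, the total gap is at most $4K+2$ times the largest relaxed cost of one user (Theorem~\ref{thm:pre}). The users may all be different, and the factor does not depend on the rates, the weights, or the numbers of users and servers.

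\item \textit{Non-preemptive Structure:} For every fixed system with shifted exponential computing times, a policy that keeps its servers busy and adjusts its routing thresholds has a gap per user of $O(r^{-2/3})$ (Theorem~\ref{thm:non}).

\item \textit{Matching Lower Bounds:} The preemptive factor must grow linearly in $K$ (Proposition~\ref{prop:low}). In a non-preemptive system with identical users and two types of exponential servers, every policy has a gap per user of $\Omega(r^{-2/3})$ (Theorem~\ref{thm:low}). On that same system the preemptive gap is $O(1/r)$.
\end{itemize}

Each structure is compared with its own relaxed bound. We do not treat slotted time, or preemption with a positive minimum computing time. Our policies differ from the nested index policy, and we make no claim about its attractor assumption.

\section{Related Work}

\subsection{Age-of-Information}
Sun \textit{et al.} \cite{sun} showed that a single non-preemptive source should wait for an age threshold before sampling. Kadota \textit{et al.} \cite{kadota} proved performance ratios for scheduling on one unreliable channel. Kriouile \textit{et al.} \cite{kriouile} proved asymptotic optimality of Whittle's policy without an attractor assumption, for two user classes on identical channels and under a condition on the load. Mukherjee \textit{et al.} \cite{mukherjee} proposed a Lagrange index for heterogeneous non-preemptive sources and left its asymptotic optimality unproved.

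\subsection{Restless Multi-Arm Bandit}
The relaxation is due to Whittle \cite{whittle}, and the attractor argument to Weber and Weiss \cite{weber} and Verloop \cite{verloop}. For several resource constraints, Zhang \textit{et al.} \cite{zhang} obtained an $O(1/\sqrt N)$ gap for $N$ fully heterogeneous arms under a mixing assumption. Hong \textit{et al.} \cite{hong} recently obtained $O(1/N)$ for identical arms under aperiodicity, non-degeneracy and local stability. These results cover general finite-state arms in slotted time, so neither they nor ours contain the other. For AoI arms, Theorem~\ref{thm:pre} combines full heterogeneity with the faster rate and an explicit constant.

Theorem~\ref{thm:pre} is a dynamic counterpart of the Shapley--Folkman bound on duality gaps \cite{aubin}. Its count of tied users adapts the forest argument of Lenstra \textit{et al.} \cite{lst}. As an auxiliary step we compute a stationary density, using the principle behind balanced networks \cite{bonald} and order-independent queues \cite{berezner}: service rates that derive from one potential give an explicit stationary law.

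\subsection{Mobile Edge Computing}
The closest works are \cite{yang,chen}, together with \cite{zou}. We take from them the model, the use of index matching, and the observation that older users should receive faster servers. Our non-preemptive analysis rests on a trade-off between queue length and distortion of arrival rates. The same trade-off produces cube-root losses in dynamic pricing of queues \cite{kim,varma}. Here it arises inside a closed system, where finished tasks generate the arrivals and the timing of each new task also matters.

\section{System Model}

\subsection{System Overview}
Time is continuous. User $n\in\{1,\dots,N\}$ has weight $w_n>0$ and age $\Delta_n(t)$. Ages start from arbitrary finite values and grow at unit speed between completions. There are $M_k\ge1$ servers of type $k\in\{1,\dots,K\}$. A server holds at most one user, and a user holds at most one server.

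Type $k$ has rate $\mu_{nk}\ge0$ for user $n$. It is \emph{available} to that user if $\mu_{nk}>0$, and every user has an available type. Type $0$ stands for being idle, with $\mu_{n0}=0$. Let $y_{nk}(t)\in\{0,1\}$ indicate that user $n$ is on type $k$.

\begin{itemize}
\item \textbf{Non-preemptive scheduling.} A task is generated when it is placed on a server. It cannot be moved or dropped. It runs for an independent time $Y_{nk}$, equal to a minimum time $\tau_{nk}\ge0$ plus an exponential time of rate $\mu_{nk}$. The age then drops to $Y_{nk}$. We write $m_{nk}=\E Y_{nk}$.

\item \textbf{Preemptive scheduling.} Here $\tau_{nk}=0$, and tasks may be moved or replaced at any time without cost. Since service is memoryless, a running task is kept fresh. Thus $\Delta_n$ drops to zero at rate $v_n(t)=\sum_k\mu_{nk}y_{nk}(t)$. This is the continuous-time analogue of generating a new task in every slot.
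\end{itemize}

\subsection{Problem Formulation}
Over causal, possibly randomized policies, we minimize
\[
J=\limsup_{T\to\infty}\frac1T\int_0^T\sum_n w_n\,\E\Delta_n(t)\,dt .
\]
In the \emph{relaxed problem}, the constraints $\sum_ny_{nk}(t)\le M_k$ are imposed only on long-run expected averages. Its value $\Jr$ is a lower bound on $J$. Long-run time shares lie in
\[
\mathcal X=\Big\{x\ge0:\ \sum_{k=0}^Kx_{nk}=1\ \ \forall n,\quad \sum_nx_{nk}\le M_k\ \ \forall k\ge1,\quad x_{nk}=0\text{ if $k\ge1$ is unavailable to $n$}\Big\}.
\]
As in \cite{yang}, the \emph{$r$-fold system} has $r$ copies of each user and each server of a base system.

\section{Analysis Framework for AoI Optimization}
We first find the least average age of one user with given time shares. The user index is dropped where possible.

\subsection{Preemptive Subproblem}
Let $\rho$ be the nonincreasing function on $(0,1)$ that takes the value $\mu_k$ on an interval of length $x_k$, for each $k$. Define
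\begin{equation}\label{eq:psi}
S(v)=\sum_kx_k(\mu_k-v)^+,\qquad
\psi(u)=\int_0^u\rho=\min_{v\ge0}\{uv+S(v)\},\qquad
C(x)=\int_0^1\frac{u}{\psi(u)}\,du .
\end{equation}
The minimum is attained at $v=\rho(u)$. The update rate is $b=\psi(1)=\sum_kx_k\mu_k$, which is positive if $x_0<1$. Since $ub\le\psi(u)\le b$ and $\psi(0)=0$,
\begin{equation}\label{eq:Cb}
1/(2b)<C(x)\le 1/b .
\end{equation}
The \emph{preemptive threshold rule} uses, at age $\int_u^1 1/\psi$, the type whose interval contains $u$.

\subsection{Non-preemptive Subproblem}\label{sec:nonsub}
A \emph{certificate} consists of a nonempty set $\mathcal K$ of available types and real numbers $\gamma$ and $e_k$, $k\in\mathcal K$. It defines $\theta_k=\gamma-m_k$ and
\begin{gather*}
q_k(s)=\tfrac12(s-\theta_k)^2+e_k,\qquad H_k(a)=\tfrac12\big((a-\theta_k)^+\big)^2+e_k,\qquad H=\min_{k\in\mathcal K}H_k,\\
\nu_k=\big(e_k+\tfrac12\theta_k^2-\E H(Y_k)\big)/m_k .
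\end{gather*}
The number $\nu_k$ acts as the price of type $k$. An idle user of age $a$ accrues \emph{penalty} at rate $H'(a)\ge0$. Starting a task on type $k$ at age $s$ adds the penalty $q_k(s)-H(s)\ge0$. Let $\Pi(T)$ be the total penalty up to time $T$.

\begin{lemma}\label{lem:identity}
For every non-preemptive policy that uses only types in $\mathcal K$, there is a process with $-c\le V_t\le c(1+\Delta(t))$, for a constant $c$, such that
\begin{equation}\label{eq:identity}
\E\int_0^T\Big[\Delta(t)-\gamma+\sum_{k\in\mathcal K}\nu_ky_k(t)\Big]dt=\E\Pi(T)+V_0-\E V_T .
\end{equation}
\end{lemma}

Let $D(x)$ be the supremum of $\gamma-\sum_{k\in\mathcal K}\nu_kx_k$ over the certificates in which $\mathcal K$ contains all available types.

For $x_0<1$ we construct \emph{the certificate of $x$}. Take $\mathcal K=\{k\ge1:x_k>0\}$, put $\beta_k=x_k/m_k$, and let $\Gamma=\sum_k\beta_k\,\mathrm{Law}(Y_k)$. The support of $\Gamma$ is a half-line. On it, the density of $\Gamma$ is bounded, and is bounded away from zero on bounded sets. Order the types by decreasing $m_k$, and cut the support into consecutive intervals $\mathcal I_k$ with $\Gamma(\mathcal I_k)=\beta_k$. By continuity we can choose $\gamma$ so that
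\begin{equation}\label{eq:gamma}
\sum_k\int_{\mathcal I_k}(\theta_k-a)^+\,\Gamma(da)=x_0 .
\end{equation}
Choose the $e_k$ so that consecutive functions $H_k$ agree at the common endpoint of their intervals. Each $H_k$ minus its successor is nondecreasing, so $H=H_k$ on $\mathcal I_k$.

After a completion that leaves age $A\in\mathcal I_k$, the \emph{non-preemptive threshold rule} starts the next task on type $k$ at age $\max(A,\theta_k)$.

\subsection{The Relaxed Bound}
\begin{lemma}\label{lem:relax}
Let $F_n=C_n$ in the preemptive structure and $F_n=D_n$ in the non-preemptive one. If $x_{n0}<1$, the threshold rule has time shares $x_n$ and average age $F_n(x_n)$. In the non-preemptive structure this value equals $\gamma-\sum_k\nu_kx_{nk}$ for the certificate of $x_n$. Moreover,
\begin{equation}\label{eq:rel}
\Jr=\min_{x\in\mathcal X}\sum_nw_nF_n(x_n),
\end{equation}
this program is convex, and the $r$-fold system has relaxed value $r\Jr$.
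\end{lemma}

Both lemmas are proved in Appendix~\ref{app:relax}. Since $F_n=\infty$ when $x_{n0}=1$, every minimizer has $x_{n0}<1$ for all $n$.

\section{Index-Based and Threshold-Based Policies}

\subsection{Affine Index Policy Under Preemptive Structure}
Fix $x\in\mathcal X$ with $x_{n0}<1$ for all $n$. Let $\mathcal Y$ be the set of integral points of $\mathcal X$ that use only pairs with $x_{nk}>0$ and fill every server type that $x$ fills. Transportation polytopes with integer margins have integral vertices, so $x$ lies in the relative interior of the convex hull of $\mathcal Y$.

\begin{definition}[Affine Index Policy]
Given offsets $d_{nk}$ for the pairs with $x_{nk}>0$, the index at age $s$ is $I_{nk}(s)=\mu_{nk}s+d_{nk}$. At age vector $a$, the policy uses an assignment that attains
\[
\Phi(a)=\max_{y\in\mathcal Y}\sum_{n,k}y_{nk}I_{nk}(a_n),
\]
with ties broken by a fixed order.
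\end{definition}

Each decision is one transportation problem, and no prices are updated over time. For $x_{nk}>0$, put
\begin{equation}\label{eq:offsets}
d^*_{nk}=-\int_0^1\frac{(\mu_{nk}-\rho_n(u))^+}{\psi_n(u)}\,du,\qquad
g_{nk}=-\int_0^1\frac{u\,(\mu_{nk}-\rho_n(u))^+}{\psi_n(u)^2}\,du .
\end{equation}
Both integrands vanish near $u=0$.

\begin{theorem}\label{thm:pre}
Consider any system in the preemptive structure, so that computing times are exponential. The following hold from every initial state.

(a) Let $x$ minimize \eqref{eq:rel}. Obtain $d$ by adding independent uniform $[0,1/N]$ numbers to the entries of $d^*$. Then, almost surely, the affine index policy satisfies
\[
J\le\Jr+(4K+2)\max_nw_nC_n(x_n).
\]

(b) For every $x\in\mathcal X$ with all $x_{n0}<1$, there are offsets for which the average age of each user $n$ is at most $(1+\epsilon_n)C_n(x_n)$, where
\[
0\le\epsilon_n\le1,\qquad\sum_n\epsilon_n\le4K .
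\]
\end{theorem}

By (a), the total gap of the $r$-fold system is bounded uniformly in $r$. Replication is not needed: if the users' relaxed costs are within a constant factor of one another, the relative gap is $O(K/N)$. Part (b) realizes any sharing of the servers with total relative loss at most $4K$. It also gives $J\le2\Jr$ when all servers are different.

The proof uses two lemmas. The first supplies the stationary law.

\begin{lemma}\label{lem:density}
For every $d$, the probability law $\pi$ on $[0,\infty)^N$ with density proportional to $e^{-\Phi(a)}$ is stationary. If the numbers $\ip dy$, $y\in\mathcal Y$, are distinct, then $\E\Delta_n(t)\to\E_\pi a_n$ from every initial state.
\end{lemma}

The second is the main estimate. Its proof charges all losses to users who are tied between two different rates, and shows that there are at most $K$ such users at a time.

\begin{lemma}\label{lem:key}
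For any $d$, let $R_n=\E_\pi a_n-C_n(x_n)-\ip{g_n}{\E_\pi y_n-x_n}$. Then $R_n\ge0$ and
\[
\sum_nb_nR_n\le2K+\ip{d-d^*}{\E_\pi y-x}.
\]
\end{lemma}

The two lemmas and the theorem are proved in Appendices~\ref{app:density}, \ref{app:key} and \ref{app:pre}.

\subsection{Lane Policy Under Non-Preemptive Structure}
Let $x$ minimize \eqref{eq:rel} for the base system. The $r$ copies of each base user receive their own servers, so we describe the policy for one base user.

Take the certificate of its shares, and cut $\mathcal I_k$ at $\theta_k$ whenever $\theta_k$ is an interior point. This gives intervals $[\alpha_j,\alpha_{j+1})$, $j=1,\dots,p$, with $\alpha_{p+1}=\infty$. We call them \emph{lanes}. Lane $j$ inherits a type, whose quantities we now write as $Y_j,m_j,\theta_j$ and so on. It is a \emph{waiting lane} if $\alpha_{j+1}\le\theta_j$. Otherwise $\alpha_j\ge\theta_j$, and it is a \emph{prompt lane}. Put
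\[
\lambda_j=\Gamma[\alpha_j,\alpha_{j+1}),\qquad W_j(s)=\int_{\alpha_j}^{\alpha_{j+1}}(s-a)^+\,\Gamma(da),\qquad L=\lceil r^{1/3}\rceil .
\]
By \eqref{eq:gamma}, $\sum_j(\lambda_jm_j+W_j(\theta_j))=1$.

Lane $j$ owns $\lfloor r\lambda_jm_j\rfloor-2L$ servers of its type, which respects all capacities. Each of these servers holds one user. The other users wait in lane queues, with initial lengths $B_j^0\ge2L$ chosen so that $B_j^0=rW_j(\theta_j)+O(L)$. For current lengths $B_j$, define
\[
Q_j=\sum_{i\ge j}(B_i-B_i^0)\quad(2\le j\le p),\qquad \Psi(Q)=-\log\big(L^2-|Q|^2\big),
\]
where $|\cdot|$ is the Euclidean norm.

\begin{definition}[Lane Policy]
Fix constants $\kappa,L_0>0$. When a server of lane $i$ completes a task of duration $A$:
\begin{enumerate}
\item Move each boundary $\alpha_j$, $2\le j\le p$, to $\alpha_j+\kappa\,\partial_j\Psi(Q)$. The user joins the lane that then contains $A$.
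\item As an exception, the user joins lane $i$ if the first choice would leave $|Q|>L-L_0$ after step 3.
\item The server at once starts a user from queue $i$. It takes the oldest user in a waiting lane, and the earliest arrival in a prompt lane.
\end{enumerate}
Each server begins with a simulated task in renewal equilibrium. Its user stays idle during that task and is then routed by the simulated duration.
\end{definition}

Step 2 keeps $|Q|\le L-L_0$. Hence $|B_j-B_j^0|<2L$, and no queue is ever empty.

\begin{theorem}\label{thm:non}
For every base system in the non-preemptive structure, with shifted exponential computing times, there are constants $\kappa,L_0,c$ such that, for all large $r$ and all initial ages, the lane policy in the $r$-fold system satisfies
\[
J\le r\Jr+c\,r^{1/3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:non}. The reserve of $\Theta(L)$ users costs $O(L)$, and holding the queues within that reserve costs $O(r/L^2)$. The choice of $L$ balances the two.

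\section{Case Studies}

\subsection{Case Study for Preemptive Scheduling}
Take $K$ pools. Each has $P\ge2$ users of unit weight and one server of rate $1$, which is available only to them. The optimal share is $1/P$, and $C_n=(P+1/P)/2$.

\begin{proposition}\label{prop:low}
For every $r$, every preemptive policy in this $r$-fold system has $J\ge r\Jr+K(P-1)/2$.
\end{proposition}

\begin{proof}
Fix a pool and a starting time. The number $j$ of its users with no completion since that time decreases at rate at most $\min(j,r)$. It therefore dominates the pure death process with these rates started from $rP$. The sum of the ages at time $t$ is at least the integral, over $s\in[0,t]$, of the number of users with no completion in $(t-s,t]$. Its long-run mean is thus at least
\[
\sum_{j=1}^{rP}\frac j{\min(j,r)}=\frac{r(P^2+1)}2+\frac{P-1}2 .
\]
The first term is the relaxed cost of the pool.
\end{proof}

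Letting $P$ grow shows that the factor $4K+2$ in Theorem~\ref{thm:pre} cannot be replaced by any number below $K$.

\subsection{Case Study for Non-preemptive Scheduling}
Take $150$ identical users of unit weight, $99$ slow servers of rate $1$ and $5$ fast servers of rate $2$, with no minimum computing time.

\begin{theorem}\label{thm:low}
There is $c>0$ such that, for all large $r$, every non-preemptive policy in this $r$-fold system has $J\ge r\Jr+c\,r^{1/3}$.
\end{theorem}

The proof is in Appendix~\ref{app:low}. The relaxed solution sends a user to a fast server immediately after an unusually long task. Such users appear at random times, and so do free fast servers. Every way of absorbing the mismatch has a cost.

\section{Conclusion}
We determined the worst-case order of the gap to the relaxed AoI bound for heterogeneous edge servers in continuous time. Per user, it is $1/r$ for preemptive exponential computing and $r^{-2/3}$ for non-preemptive shifted exponential computing. Both orders are attained by explicit policies with no assumption on the fluid dynamics. Two cases remain open: preemption with a positive minimum computing time, and a non-preemptive bound that holds uniformly when all users are different.

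\appendices

\section{Proofs of Lemmas \ref{lem:identity} and \ref{lem:relax}}\label{app:relax}

\subsection{Proof of Lemma \ref{lem:identity}}
Let $V(a)=H(a)-a^2/2+\gamma a$. For large $a$ this function is affine with slope $\min_{k\in\mathcal K}m_k>0$. While the user is idle, put $V_t=V(\Delta(t))$. During a task of duration $Y_k$ that ends at time $t'$, let $V_t$ be the conditional expectation of
\[
\int_t^{t'}(\Delta(s)-\gamma+\nu_k)\,ds+V(Y_k).
\]
The elapsed time is at most $\Delta(t)$, and the remaining time has a bounded conditional second moment. This gives the bounds on $V_t$.

Consider $V_t+\int_0^t(\Delta-\gamma+\sum_k\nu_ky_k)$. During each task, including its completion, this process is a martingale. While the user is idle at age $a$, it grows at rate $V'(a)+a-\gamma=H'(a)$. At a start on type $k$ at age $s$, it jumps by
\[
sm_k+\nu_km_k+\E H(Y_k)-V(s)=q_k(s)-H(s).
\]
Taking expectations proves \eqref{eq:identity}. \qed

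\subsection{Proof of Lemma \ref{lem:relax}}
\emph{Preemptive structure.} By \eqref{eq:psi}, $\psi(u)$ is concave and continuous in $x$. So $C$ is convex and lower semicontinuous.

Take a relaxed policy of finite cost. The time-averaged laws of the ages and assignments are tight. Pass to a limit law, with shares $x\in\mathcal X$. Let $\varphi$ be a $C^1$ function with $\varphi(0)=0$ and compactly supported derivative. Dynkin's formula gives $\E\varphi'(\Delta)=\E[v\varphi(\Delta)]$ under the limit law. Hence $\Delta$ has the density $f(s)=\E[v\one\{\Delta>s\}]$. If $\bar F$ is its tail, then $f\le\psi(\bar F)$, and
\[
\E\Delta=\int_0^\infty\bar F\ge\int_{\bar F>0}\frac{\bar F}{\psi(\bar F)}\,f=C(x).
\]
By lower semicontinuity of the mean, the cost is at least $\sum_nw_nC_n(x_n)$.

For the threshold rule, the function that equals $\psi(u)$ at age $\int_u^11/\psi$ is a probability density with tail $u$ and logarithmic derivative $-\rho(u)$. It is therefore the stationary age density of the rule. Its shares are $x$ and its mean is $C(x)$.

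\emph{Non-preemptive structure.} As a supremum of affine functions, $D$ is convex and lower semicontinuous. For a policy of finite cost, choose times $T\to\infty$ along which $\sum_n\E\Delta_n(T)$ is bounded and the shares converge to some $x$. By \eqref{eq:identity}, the cost is at least $\sum_nw_nD_n(x_n)$.

Under the threshold rule, the successive types form a Markov chain. The last type is reachable from every type, and $\Gamma(\mathcal I_k)=\beta_k$ says that $\beta$ is invariant. By \eqref{eq:gamma}, the time $\max(A,\theta_k)$ between starts has $\Gamma$-integral $(1-x_0)+x_0=1$. So tasks start on type $k$ at rate $\beta_k$, and the shares are $x$.

After its first completion the rule has no penalty under the certificate of $x$. Its average age is thus at most $\gamma-\sum_k\nu_kx_k$. Now add the unused available types to the certificate, and let their $e_k$ increase to infinity. Monotone convergence gives $\gamma-\sum_k\nu_kx_k\le D(x)$. Since the average age is at least $D(x)$, the three quantities are equal.

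In both structures this proves \eqref{eq:rel}. The value of the $r$-fold system follows by averaging over copies and using convexity. \qed

\section{Proof of Lemma \ref{lem:density}}\label{app:density}
Since $x$ is an average of points of $\mathcal Y$, we have $\Phi(a)\ge\ip ba+\ip dx$. So $e^{-\Phi}$ is integrable, and the chosen rates satisfy
\begin{equation}\label{eq:coercive}
\ip{v(a)}a\ge\ip ba-c
\end{equation}
for a constant $c$. On each line parallel to the $n$th axis, $v_n=\partial_n\Phi$ except at finitely many points.

\emph{Stationarity.} Let $a^{(n)}$ be $a$ with its $n$th entry set to zero. Define $\mathcal B\varphi(a)=\sum_nv_n(a)[\varphi(a^{(n)})-\varphi(a)]$ and $\mathcal T_t\varphi(a)=\varphi(a+t\one)$. For bounded $\varphi$ with bounded continuous gradient, integration by parts in each coordinate gives $\pi(\sum_n\partial_n\varphi+\mathcal B\varphi)=0$. Applying this to $\mathcal T_s\varphi$ shows that $\pi_t\equiv\pi$ solves
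\[
\pi_t(\varphi)=\pi(\mathcal T_t\varphi)+\int_0^t\pi_s(\mathcal B\mathcal T_{t-s}\varphi)\,ds .
\]
The laws of the process started from $\pi$ solve the same equation. Since $\mathcal B$ is bounded, Gronwall's inequality in total variation shows that they equal $\pi$.

\emph{Convergence.} By \eqref{eq:coercive}, for large $T$ the following holds: if some age is at least $T$, then some user of age greater than $1$ has a positive rate. The numbers $\ip dy$ are distinct, so we may also choose $T$ such that the maximizing assignment is unique at each point of $\{0,T\}^N$. Choose $\eta\in(0,1)$ such that it does not change within sup-distance $2\eta$ of these points.

All rates are bounded, and positive rates are bounded below. From any state, with probability bounded below, there is no completion for time $T$ and then every user completes within time $\eta$. The state is then in $[0,\eta]^N$.

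Repeat this once. In the second round the assignment depends only on the set of users not yet reset, and it serves one of them. So there is a fixed order in which each user can complete exactly once. The ordered completion times have a joint density bounded below. Hence the law at time $2(T+\eta)$ dominates a fixed nonzero measure, whatever the initial state. Doeblin's theorem gives convergence to $\pi$ in total variation.

Finally, put $\Sigma=\sum_na_n$. By \eqref{eq:coercive}, the drift of $\Sigma^2$ is at most $(2N+c)\Sigma-(\min_nb_n)\Sigma^2$. Second moments therefore stay bounded, and the means converge. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

\subsection{Reduced Costs}
Put $M_0=N$. Add to $x$ a row $0$ of spare capacities $x_{0k}=M_k-\sum_{n\ge1}x_{nk}$, with indices $I_{0k}=0$. Let $\mathcal E$ be the support of the enlarged matrix, viewed as a bipartite graph on rows and columns. The convex hull of $\mathcal Y$ corresponds to the nonnegative matrices on $\mathcal E$ with the same margins as $x$.

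The dual of the assignment problem minimizes $\ip xz$ over vectors $z\ge0$ on $\mathcal E$ of the form $z_{nk}=\ell'_n+\ell_k-I_{nk}$. Its value is $\Phi(a)-\ip xI$. Its optimal set is compact because $x>0$ on $\mathcal E$. Let $z(a)$ be the lexicographically least optimal solution. Dropping the nonnegative terms of row $0$ gives
\begin{equation}\label{eq:dual}
\sum_{n\ge1}\ip{x_n}{z_n}\le\sum_{n\ge1}\ip{y_n-x_n}{I_n}.
\end{equation}
The value of a linear program is continuous and piecewise affine in its right-hand side wherever it is finite. Applying this to one coordinate after another shows that $z(a)$ is continuous and piecewise affine, with finitely many pieces.

Call an edge \emph{tight} if $z_{nk}=0$. The assigned edges are tight. The endpoints of any edge of $\mathcal E$ are joined by a tight path. Otherwise we could raise $\ell'$ and lower $\ell$ on one tight component by a small amount of either sign, and $z(a)$ would not be a vertex of the dual feasible set.

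Call a user \emph{pivotal} if two of its tight edges have different rates. \emph{For almost every $a$, at most $K$ users are pivotal.} Indeed, a pivotal user $n$ supplies two columns with $\ell_j-\ell_k=I_{nj}(a_n)-I_{nk}(a_n)$ and $\mu_{nj}\ne\mu_{nk}$. More than $K$ such pairs on the $K+1$ columns contain a cycle. Summing around the cycle puts $a$ on one of finitely many hyperplanes.

\subsection{Varying One Age}
Fix $n$ and all other ages. Write $s=a_n$ and drop the index $n$. Apart from finitely many points, $[0,\infty)$ splits into open intervals on which $z$ is affine and the tight graph is constant.

On such an interval, take a simple tight path from row $n$ to column $k$. It starts with an edge to some column $j$ and never returns to row $n$. So $\ell_k-\ell_j$ is constant, and $z_k'=\mu_j-\mu_k$. Let $v_-(s)$ and $v_+(s)$ be the least and greatest rates on the user's tight edges. Then
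\[
v_--\mu_k\le z_k'\le v_+-\mu_k,\qquad v_-\le v\le v_+ .
\]
Both $v_-$ and $v_+$ are nondecreasing from one interval to the next. If $\mu_k<v_-$, then $z_k$ is positive at the right endpoint, so $k$ is not tight on the next interval. If $\mu_k>v_+$, then $z_k$ is positive at the left endpoint, so $k$ was not tight on the previous interval.

Thus $\{v_->\mu_k\}$ is a final segment and $\{v_+<\mu_k\}$ is a disjoint initial segment. Let $\mathcal P$ be the set of ages at which the user is pivotal. Outside $\mathcal P$ we have $v_-=v=v_+$. Integrating $z_k'$ on the two segments and using $z_k\ge0$ gives
\begin{equation}\label{eq:slack}
z_k(s)\ge\int_{[0,s]\setminus\mathcal P}(v-\mu_k)^++\int_{[s,\infty)\setminus\mathcal P}(\mu_k-v)^+ .
\end{equation}

\subsection{The Conditional Estimate}
In this subsection, expectations are under $\pi$ and conditional on the other ages. The conditional density satisfies $f'=-vf$, so $f(s)=\int_s^\infty vf$ and $\E[va_n]=1$.

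Use the tail probability $u=\bar F(s)$ as the variable, and write $\phi(u)=f(s)$. Then $\E a_n=\int_0^1u/\phi$. Let $\mathcal P'$ be the image of $\mathcal P$. Its length $|\mathcal P'|$ is the conditional probability that the user is pivotal. Define
\[
\sigma=\frac\psi\phi,\qquad \omega=\frac{bu}\psi\in[0,1],\qquad h(u)=\frac{u\rho(u)+\E(v-\rho(u))^+}{\psi(u)} .
\]
Since $\phi(u)=\E[v\one\{a_n>s\}]\le\psi(u)h(u)$, we have $\sigma h\ge1$. Hence $\sigma+h\ge2$.

Also $h-1=[\E(v-\rho)^+-S(\rho)]/\psi$. By \eqref{eq:offsets},
\[
\ip{d^*}{\E y-x}=-\int_0^1(h-1),\qquad b\,\ip g{\E y-x}=-\int_0^1\omega(h-1).
\]
Further, $b\,\E a_n=\int_0^1\omega\sigma$ and $bC=\int_0^1\omega$. So the conditional version $R$ of $R_n$ satisfies
\begin{equation}\label{eq:R}
bR=\int_0^1\omega(\sigma+h-2)\ge0 .
\end{equation}
With $I^*_k(s)=\mu_ks+d^*_k$, we also obtain
\begin{equation}\label{eq:gain}
\E\ip{y-x}{I^*}=1-b\,\E a_n-\int_0^1(h-1)=\int_0^1(2-\omega\sigma-h).
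\end{equation}
Now multiply \eqref{eq:slack} by $x_k$, sum over $k$ and take expectations. By the minimum formula in \eqref{eq:psi},
\[
\E\ip xz\ge\int_{\mathcal P^c}\big[S(v)+\bar F\,(v-b)\big]ds\ge\int_{\mathcal P^c}\big[\psi(\bar F)-b\bar F\big]ds=\int_{(0,1)\setminus\mathcal P'}(1-\omega)\sigma\,du .
\]
Subtracting \eqref{eq:gain} and using \eqref{eq:R} gives
\[
\E\big[\ip xz-\ip{y-x}{I^*}\big]\ge bR+\int_0^1(1-\omega)\big(\sigma\one\{u\notin\mathcal P'\}+h-2\big)du\ge bR-2|\mathcal P'| .
\]

Finally, average over the other ages and sum over the users. By \eqref{eq:dual}, the left side sums to at most $\ip{d-d^*}{\E_\pi y-x}$. The probabilities of being pivotal sum to at most $K$. This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:pre}}\label{app:pre}

\emph{Part (a).} Fix $y\in\mathcal Y$. For small $t$ of either sign, $x+t(y-x)$ lies in $\mathcal X$ and has the same support as $x$. For all but finitely many $u$, the minimizer in \eqref{eq:psi} is unique. The derivative of $\psi_n(u)$ at $t=0$ is then $\sum_k(y_{nk}-x_{nk})(\mu_{nk}-\rho_n(u))^+$.

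Near $u=0$ the function $\psi_n$ does not depend on $t$. Elsewhere it is bounded below and Lipschitz in $t$. We may therefore differentiate under the integral, and the derivative of $C_n$ is $\ip{g_n}{y_n-x_n}$. Optimality of $x$ gives $\sum_nw_n\ip{g_n}{y_n-x_n}=0$ for every $y\in\mathcal Y$.

Almost surely the numbers $\ip dy$ are distinct. Lemma~\ref{lem:density} then gives $J-\Jr=\sum_nw_nR_n$. The perturbation satisfies $\ip{d-d^*}{\E_\pi y-x}\le1$. By Lemma~\ref{lem:key} and \eqref{eq:Cb},
\[
J-\Jr\le(2K+1)\max_n\frac{w_n}{b_n}\le(4K+2)\max_nw_nC_n(x_n).
\]

\emph{Part (b).} Let $\mathcal D$ be the space of offsets for which $d_{nk}$ depends on $k$ only through $\mu_{nk}$. On $\mathcal D$, consider
\[
\Theta(d)=\int\exp\big(\ip dx-\Phi(a)\big)\,da,\qquad N(d)=\max_{y\in\mathcal Y}\ip d{y-x}.
\]
Because $x$ is a relative interior point, $N(d)>0$ unless $d$ is orthogonal to every $y-x$. Adding an offset of the latter kind does not change $\Theta$. Moreover $\Phi(a)-\ip dx\ge\frac12\ip ba+\frac12N(d)$. So $\Theta$ tends to zero at infinity on the quotient space, and it attains a maximum.

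For almost every $a$, all maximizing assignments have the same rate vector $\nabla\Phi(a)$. Hence $\Theta$ is differentiable along $\mathcal D$. At its maximum, $\ip{d'}{\E_\pi y-x}=0$ for every $d'\in\mathcal D$. The space $\mathcal D$ contains $d-d^*$, as well as each row of $g$ and of $\mu$ padded with zeros. Therefore
\[
R_n=\E_\pi a_n-C_n(x_n),\qquad\sum_nb_nR_n\le2K,\qquad\E_\pi v_n=b_n .
\]
By \eqref{eq:Cb}, $\sum_nR_n/C_n<4K$.

Since $\Phi$ is convex, $\pi$ is log-concave. Marginals of log-concave densities are log-concave \cite{prekopa}, so $a_n$ has a nondecreasing hazard rate. This rate starts at the marginal density at zero, which is $\E_\pi v_n=b_n$. Hence $\E_\pi a_n\le1/b_n<2C_n$.

Both inequalities are strict, and $\E_\pi a_n$ is continuous in $d$. Perturb $d$ slightly so that the numbers $\ip dy$ are distinct. Lemma~\ref{lem:density} then gives (b), with $\epsilon_n=(\E_\pi a_n/C_n-1)^+$. \qed

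\section{Proof of Theorem \ref{thm:non}}\label{app:non}
We treat the $r$ copies of one base user. Constants depend only on the base system. An \emph{average} is the upper limit of a time average of expectations, at fixed $r$. Put $\delta=1/L$, so that $r\delta^2=\Theta(L)$.

Once the simulated tasks have ended, the number of busy servers of type $k$ is $rx_k+O(L)$. By Lemmas~\ref{lem:identity} and \ref{lem:relax}, it suffices to show that the average total penalty per unit time is $O(L)$.

\subsection{The Servers}
The servers run tasks back to back, and all copies have the same computing times. So the servers form independent stationary renewal processes, whatever the routing does.

A server of lane $j$ with elapsed time $s$ completes with intensity $\mu_j\one\{s\ge\tau_j\}$. Let $\Lambda_j(t,\alpha)$ be the total intensity of the lane's servers whose elapsed time is at least $\alpha$. Each server contributes mean $\Prb(Y_j\ge\alpha)/m_j$. Let $\xi(t)$ be the sum of
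\[
\max_j\sup_\alpha\big|\Lambda_j(t,\alpha)-r\lambda_j\Prb(Y_j\ge\alpha)\big|
\]
and the absolute deviation of the servers' total elapsed time from its mean.

The empirical distribution function of $m$ independent samples has uniform error above $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$ \cite{massart}. Hence $\E\xi^2=O(r+L^2)=O(r)$.

\subsection{The Queue Lengths}
If $p=1$ there is no routing, and \eqref{eq:misroute} below is trivial. Otherwise put $\zeta=1/(L-|Q|)\le1/L_0$. Direct differentiation gives
\[
\zeta-\delta\le|\nabla\Psi|\le\zeta,\qquad\|\nabla^2\Psi\|\le2\zeta^2 .
\]
We will take $L_0\ge2\sqrt p$, with $\kappa/L_0$ less than a third of the shortest lane. Then the moved boundaries stay in order, and $\zeta$ at most doubles along one move.

Ignore step 2 of the policy for a moment. A completion of duration $A$ in lane $i$ changes $Q_j$ by $\one\{A\ge\alpha_j+\kappa\partial_j\Psi\}-\one\{i\ge j\}$. So $Q_j$ has drift
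\[
r\big(\Gamma[\alpha_j+\kappa\partial_j\Psi,\infty)-\Gamma[\alpha_j,\infty)\big)+O(\xi).
\]
The density of $\Gamma$ is bounded below near the boundaries, and the total intensity is $O(r)$. By Taylor's theorem, the drift of $\Psi$ is at most
\[
-c_0\kappa r|\nabla\Psi|^2+c_1r\zeta^2+c_1\xi\zeta ,
\]
where $c_0,c_1>0$ do not depend on $\kappa$ or $L_0$. Step 2 only cancels moves that increase $\Psi$, so this bound holds for the actual policy.

Use $|\nabla\Psi|^2\ge\zeta^2/2-\delta^2$ and $\xi\zeta\le r\zeta^2+\xi^2/r$. Choose $\kappa$ with $c_0\kappa/2\ge2c_1+1$, and then choose $L_0$. The drift is at most $-r\zeta^2+O(r\delta^2+\xi^2/r)$. For fixed $r$ the function $\Psi$ is bounded. Hence the average of $\zeta^2$ is $O(\delta^2+1/r)=O(\delta^2)$.

Call a completion \emph{misrouted} if its duration $A$ lies outside the unmoved interval of the lane that the user joins. Let $\chi$ be the distance from $A$ to that interval. If step 2 cannot apply, misrouting requires $A$ to lie within $\kappa\zeta$ of a boundary, and $\chi\le\kappa\zeta$. If step 2 can apply, then $\zeta\ge1/(L_0+\sqrt p)$, and $\chi\le A+O(1)$.

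In both cases misrouting has intensity $O(r\zeta+\xi)$, and $\sum\chi$ grows at conditional mean rate $O(r\zeta^2+\xi\zeta)$. A counting process with compensator $\Lambda$ has second moment at most $2\E\Lambda^2+2\E\Lambda$. So if $X$ counts misrouted completions in a sliding window of fixed length, then on average
\begin{equation}\label{eq:misroute}
\sum\chi=O(r\delta^2)\ \text{per unit time},\qquad X^2=O(r^2\delta^2).
\end{equation}

\subsection{The Starting Ages}
A user waits for at most $r$ starts of its lane. This is clear in a prompt lane. In a waiting lane, any user who starts in the meantime returns younger, so it can go first only once.

Fix $t$ and the window $\mathcal W=[t-T_0,t+T_0]$, with $T_0$ chosen below. Call $t$ \emph{good} if the following hold.
\begin{enumerate}
\item In each subinterval of $\mathcal W$ of length $l\ge\delta^2$, each lane completes at least $c_2rl$ tasks. There are $O(r)$ completions in $[t,t+1]$.
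\item For every waiting lane $j$, $t'\in\mathcal W$ and $s\in[0,\theta_j]$, the number of tasks that start and end in $[t'-s,t']$ with duration in $[\alpha_j,\alpha_{j+1})$ is $rW_j(s)+O(r\delta)$.
\item Every user has completed a real task before time $t-2T_0$.
\end{enumerate}

For the first condition, use cells of length $\delta^2/4$. Each server completes a task in a given cell with probability $\Omega(\delta^2)$. Chernoff's bound then gives a constant $c_2>0$ that does not depend on $T_0$. Set $T_0=2+\max_j|\theta_j|+1/c_2$.

The count in the second condition has mean $rW_j(s)+O(L)$ and is monotone in both endpoints. It is therefore enough to control it on a grid of mesh $\delta$. This count and the number of completions in $[t,t+1]$ are sums of $O(r)$ independent terms, each dominated by a fixed Poisson variable. Bernstein's inequality applies to both.

So the first two conditions fail with probability at most $r^{O(1)}e^{-\Omega(r\delta^2)}$. The probability that the third fails tends to zero as $t\to\infty$.

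Let $t$ be good. Let $X$ count misrouted completions in $[t-2T_0,t+T_0]$, and put $\hat\delta=\delta+X/r$. Consider a user who completes in $[t,t+1]$ with age $A$, joins lane $j$, and next starts at age $s$. Its wait is at most $1/c_2$. With $s^\circ=\max(A,\theta_j)$, the penalty for this wait and this start is
\begin{equation}\label{eq:penalty}
q_j(s)-H(A)=\tfrac12(s-s^\circ)^2+(s-s^\circ)(A-\theta_j)^++\big[H_j(A)-H(A)\big].
\end{equation}
The function $H_j-H$ is Lipschitz and vanishes on the lane. So the last term is $O(\chi)$.

\emph{Prompt lanes.} The queue holds $O(L)=O(r\delta^2)$ users, so $s-A=O(\delta^2)$. Also $0\le s^\circ-A\le\min(\chi,|\theta_j|)$. Hence \eqref{eq:penalty} is $O(\chi+\delta^2(1+A))$.

\emph{Waiting lanes.} Suppose that some user of the lane starts at age $s'\le\theta_j$ during $\mathcal W$. Then every queued user has age at most $s'$, so
\[
rW_j(\theta_j)-O(L)\le rW_j(s')+O(r\delta)+X .
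\]
By convexity $W_j(s')\le(s'/\theta_j)W_j(\theta_j)$, and $W_j(\theta_j)>0$. Thus every start from this lane during $\mathcal W$ occurs at age at least $\theta_j-c_3\hat\delta$, for a constant $c_3$.

Next suppose that our user is in the queue at age $s^\circ$, at time $t'$. Put $s''=(\theta_j-2c_3\hat\delta)^+$. The tasks counted in condition 2 for $(t',s'')$ were either misrouted or belong to users who are still in the queue, since these users are too young to have started. So the number of queued users older than $s''$ is at most
\[
rW_j(\theta_j)-rW_j(s'')+O(r\hat\delta)=O(r\hat\delta).
\]
A later arrival can overtake our user only if its duration exceeds $\theta_j$. It is then misrouted and counted in $X$. By condition 1, our user starts within a further time $O(\hat\delta)$.

These two arguments give $|s-s^\circ|=O(\hat\delta)$. Also $s-s^\circ\le1/c_2$ and $(A-\theta_j)^+\le\chi$. Hence \eqref{eq:penalty} is $O(\chi+\hat\delta^2)$.

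\subsection{Summing the Penalties}
At a good time $t$, the penalties that follow the completions in $[t,t+1]$ total
\[
O\Big(r\hat\delta^2+\sum\big[\chi+\delta^2(1+A)\big]\Big).
\]
By \eqref{eq:misroute} and stationarity of the servers, the average of this bound is $O(r\delta^2)=O(L)$.

At any time, each penalty is $O(1+s^2)$. Each wait is at most the time that one server of the lane needs for $r$ completions. So the total has second moment $r^{O(1)}$, uniformly in $t$. By the Cauchy--Schwarz inequality, times that are not good contribute $o(1)$ to the average.

The penalties before each user's first completion have finite mean and do not affect the average. Multiplying by the weights and summing over the base users proves the theorem. \qed

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

\subsection{The Certificate}
Take the shares $(x_0,x_1,x_2)=(46,99,5)/150$, where type $1$ is slow. Then $150\beta=(99,10)$ and $150\,\Gamma[a,\infty)=99e^{-a}+10e^{-2a}$. The boundary between $\mathcal I_1$ and $\mathcal I_2$ is therefore $\alpha=\ln10>2.3$. For $1\le\theta_1\le3/2$, equation \eqref{eq:gamma} reads
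\[
99\big(\theta_1-1+e^{-\theta_1}\big)+10\big(\theta_1-\tfrac12+\tfrac12e^{-2\theta_1}\big)=46 .
\]
The left side is below $43$ at $\theta_1=1$ and above $71$ at $\theta_1=3/2$. So $1<\theta_1<3/2$, and $\theta_2=\theta_1+1/2<2$.

Normalize $e_1=0$. Then $e_2>0$ and
\[
q_2(s)-q_1(s)=(\alpha-s)/2,\qquad H'(a)\ge0.3\quad\text{for }a>2 .
\]
For both types, $\E H(Y_k)\le\E H_1(Y_1)=e^{-\theta_1}<\theta_k^2/2$. Hence $\nu_1,\nu_2>0$.

Since the prices are positive, the definition of $D$ gives $\Jr\ge150\gamma-99\nu_1-5\nu_2$. By Lemma~\ref{lem:relax}, the shares above attain this value.

Consider a policy of finite cost, and put $G=J-r\Jr$. Sum \eqref{eq:identity} over the users, and let $T\to\infty$ along a sequence on which the expected total age is bounded. Along this sequence, the average penalty plus the average price of the idle servers is at most $G$.

Let $U(t)$ be the number of idle fast servers and $Z(t)$ the number of idle users older than $2$. Put $\eta=r^{-1/3}$, and call a start on a fast server \emph{early} if the user's age is at most $\alpha-\eta$. Each early start has penalty at least $\eta/2$. So, on average,
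\begin{equation}\label{eq:budget}
U=O(G),\qquad Z=O(G),\qquad\text{rate of early starts}\le2G/\eta .
\end{equation}

\subsection{A Short Window}
Give each server an independent Poisson clock of its rate. A busy server completes at its next tick. Fix $\varepsilon\in(0,1)$, put $l=\varepsilon\eta$, and consider a window $(t,t+l]$ with $t>\alpha$. Take $r$ large enough that $\alpha-2\eta>2$.

Let $F$ count the ticks of fast servers in the window, and let $F_0$ count those that find the server idle. Let $F_1$ count the early starts. Let $X$ count the ticks, of any server, whose preceding gap exceeds $\alpha-2\eta$.

There are at least $F-F_0-U(t+l)$ starts on fast servers. Each one that is not early ends an idle period, possibly of length zero. Either that period was in progress at time $t$, and the user is counted in $Z(t)$, or it began with a completion counted in $X$. Therefore
\[
(F-X)^+\le F_0+U(t+l)+Z(t)+F_1 .
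\]
We have $\E F_0=2\,\E\int_t^{t+l}U$. The law of $(F,X)$ depends neither on $t$ nor on the policy. Averaging over $t$ and using \eqref{eq:budget} gives
\begin{equation}\label{eq:window}
\E(F-X)^+=O(G).
\end{equation}

On the other hand,
\[
\E(F-X)=rl\big(10-99e^{-(\alpha-2\eta)}-10e^{-2(\alpha-2\eta)}\big)=O(rl\eta).
\]
Let $X_1$ be the part of $X$ that comes from slow servers. Each server contributes at most one tick, so $X_1$ is binomial with parameters $99r$ and $le^{-(\alpha-2\eta)}$. It is independent of the fast clocks. Jensen's inequality and the central limit theorem give, for large $r$,
\[
\E(F-X)^+\ge\E(\E X_1-X_1)^+-|\E(F-X)|\ge c'\sqrt{rl}-c''rl\eta=\big(c'\sqrt\varepsilon-c''\varepsilon\big)r^{1/3},
\]
where $c',c''>0$ do not depend on $\varepsilon$. For small $\varepsilon$ the bracket is positive. With \eqref{eq:window}, this proves $G=\Omega(r^{1/3})$. \qed

\end{document}
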